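# Certified Bi-Lipschitz Neural Networks Need Twice the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertible neural networks are usually certified to be bi-Lipschitz by multiplying bounds for their layers. We ask whether a map of $\mathbb R^d$ with distortion $D$ can be approximated by networks whose certified distortion is also about $D$. The corresponding question for one-sided Lipschitz bounds was recently answered positively. We show that the two-sided answer is negative and is governed by a sharp threshold in the width $N$. If the input is padded with zeros to width $2d$, a certificate of $4D+2$ always suffices. For $d\ge3$ and every $N<2d$, some homeomorphisms require a certificate that is larger by a power of $D$, at any depth. Without padding, a certificate of order $D^{3/2}$ is necessary in every even dimension. Finally, for $d\ge2$ no width attains the ideal value $D$. The lower bounds cover invertible residual networks and all compositions of orthogonal and strongly monotone layers.

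## I. Introduction

Many uses of neural networks require that distances be neither expanded nor collapsed too much. Examples include normalizing flows [1], distance-aware uncertainty estimation [2], surrogate losses without spurious minima [3] and inversion-based control [4]. Such guarantees are normally obtained by construction. Each layer is a residual block with a contractive branch [1], a strongly monotone or orthogonal map [3], or the gradient of a strongly convex function [5]. The bounds of the layers are then multiplied.

A product of bounds can be pessimistic, so it is important to know whether this procedure restricts what can be learned. For upper Lipschitz bounds the question was raised in [6], which asked whether networks with spectral norms at most one approximate all 1-Lipschitz functions. The recent works [7], [8] prove that they do, also for vector-valued maps. To our knowledge, the two-sided version of the question has remained open.

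The approximation theory of invertible networks addresses a different issue. The authors of [9] write smooth bi-Lipschitz maps as compositions of near-identity maps, with bounds that depend on the smoothness. The works [10], [11] identify topological obstructions and remove them by padding the input with zeros. Universality of coupling layers is proved in [12]. None of these results determines how large the certified distortion must be in terms of the true distortion.

We resolve the two-sided question, and we find the exact width at which layerwise certificates become accurate up to a constant factor.

### A. Contributions

We consider targets of distortion at most $D$ in dimension $d$, and networks of width $N$ and arbitrary depth.

- We show that width $2d$ represents every target exactly, with a certificate below $4D+2$.
- We show that no smaller width gives a bound linear in $D$. For $N<2d$, maps on finite sets can require a certificate of order $D^{2-N/(2d)}$. For $d\ge3$, homeomorphisms of $\mathbb R^d$ can require order $D^{1+(2d-N)/(12N)}$.
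- For the usual unpadded networks and every $d\ge2$, we construct homeomorphisms that require order $D^{1+\lfloor d/2\rfloor/d}$.
- For $d\ge2$, we construct homeomorphisms that require at least $(1+c_0)D$ at every width, where $c_0>0$ is an absolute constant.

Our upper bound passes through the graph of the target. This device is due to Klee [13]. It is used for invertible networks of width $2d$ in [11], and for bi-Lipschitz extension with a constant-factor loss in [14]. We add only a layerwise schedule for it. The lower bounds are our main contribution, and they show that the doubling in [11] is quantitatively optimal.

The closest lower bounds come from geometric function theory. Freedman and He [15] show that a planar logarithmic spiral needs polynomially many factors of small distortion. That phenomenon is stronger than ours for $N=d=2$, but its proof relies on winding in the plane. He and Liu [16] show that quasiconformal dilatations cannot always be factored without loss in higher dimensions. We are not aware of an earlier polynomial loss for bi-Lipschitz distortion in dimension $d\ge3$, or of a threshold in the number of added coordinates.

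### B. Paper organization

Section II defines the networks and their certificates. Section III describes the geometry of their hidden representations. Section IV states the bounds, Section V discusses extensions and limitations, and Section VI concludes. All proofs are in the Appendix.

### C. Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors and $J_f$ for the Jacobian matrix of $f$. For two points $x,x'$ we put $\Delta x=x-x'$ and $\Delta f=f(x)-f(x')$. An inequality in this notation is asserted for all pairs of points. Positive constants that depend only on $d$ are denoted by $c$ and $C$, and may change from line to line. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subseteq\mathbb R^N$, and always assume $N\ge d$.

## II. Problem Statement

We first define the networks, then the quantity to be bounded.

### A. Certified Networks

A map $h$ is $(\mu,\nu)$-bi-Lipschitz, where $0<\mu\le\nu$, if $\mu|\Delta x|\le|\Delta h|\le\nu|\Delta x|$. It is $K$-bi-Lipschitz if this holds with $(\mu,\nu)=(1/K,K)$. Its *distortion* $D(h)$ is the smallest possible ratio $\nu/\mu$.

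**Definition 1.** A *layer* of width $N$ with bounds $(\mu_l,\nu_l)$, where $0<\mu_l\le\nu_l$, is a map $\phi_l:\mathbb R^N\to\mathbb R^N$ of one of two kinds. It is either an affine isometry, with bounds $(1,1)$, or a strongly monotone map satisfying
$$
\langle\Delta\phi_l,\Delta z\rangle\ge\mu_l|\Delta z|^2,\qquad |\Delta\phi_l|\le\nu_l|\Delta z|. \tag{1}
$$
A *network* is a composition $f=\phi_L\circ\dots\circ\phi_1$. Its bounds are $\mu=\prod_l\mu_l$ and $\nu=\prod_l\nu_l$, and its *certificate* is $\nu/\mu$.

This is the architecture of [3], with no restriction on the internal size or parametrization of a layer. The width is the dimension of the state passed between layers.

A residual block $z+g(z)$ with $\mathrm{Lip}(g)\le s<1$ is a layer with bounds $(1-s,1+s)$. Leaky ReLUs and Lipschitz gradients of strongly convex functions are also layers. By the polar decomposition, an invertible matrix is a network whose certificate is its condition number.

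### B. The Best Certificate of a Target

**Definition 2.** Let $\mathcal X\subseteq\mathbb R^d$ have at least two points, and let $h:\mathcal X\to\mathbb R^d$ be bi-Lipschitz. Then $\tau_N(h)$ is the infimum of all $\tau$ such that $h$ is a pointwise limit on $\mathcal X$ of networks of width $N$ with certificates at most $\tau$.

The added output coordinates must tend to zero. This is needed because discarding nonzero coordinates would invalidate the lower Lipschitz bound.

Clearly $\tau_N(h)\ge D(h)$. The two-sided analogue of [7], [8] would be $\tau_N(h)=D(h)$. We ask whether this holds, and for which $N$ it holds up to a constant factor.

### C. Standard Tools

We use the following facts.

1. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [17].
2. A bi-Lipschitz map of $\mathbb R^N$ into itself is onto. Its image is closed, and it is open by invariance of domain.
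3. A Lipschitz map on $\mathbb R^d$ with $\|J_f\|\le K$ almost everywhere is $K$-Lipschitz. This follows by averaging the Jacobian along segments, as in [18, Thm. 3 and Cor. 2].
4. A ball of radius $r$ in $\mathbb R^N$ contains at most $(1+2r/s)^N$ points with mutual distances at least $s$.

## III. The Geometry of Hidden Representations

A small certificate constrains every intermediate state of a network. To use this we must be able to cut a network at any point, including the inside of a layer. Define
$$
\gamma(\theta)=\min_{1\le r\le\theta}\sqrt{r^2+(\theta-r)^2}.
$$
Then $\gamma(\theta)\ge\theta/\sqrt2$ for all $\theta\ge1$, and $\gamma(\theta)^2=1+(\theta-1)^2$ for $\theta\le2$.

**Lemma 1.** Let $f$ be a network with bounds $(\mu,\nu)$, and let $1\le\theta\le\nu/\mu$. There is a map $F:\mathbb R^N\to\mathbb R^N$ such that
$$
|\Delta z|\le|\Delta F|\le\theta|\Delta z|, \tag{2}
$$
$$
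\frac{\gamma(\theta)}{\nu}|\Delta f|\le|\Delta F|\le\frac1\mu|\Delta f|. \tag{3}
$$

**Corollary 1.** Suppose that $\tau_N(h)<\tau$. Then $h$ is $(\mu,\nu)$-bi-Lipschitz for some pair with $\nu/\mu\le\tau$ that has the following properties.

1. For every $\theta\in[1,\nu/\mu]$, some homeomorphism $F$ of $\mathbb R^N$ satisfies (2), and satisfies (3) on $\mathcal X$ with $h$ in place of $f$.
2. If $\mu\le1\le\nu$, some bi-Lipschitz homeomorphism $G$ of $\mathbb R^N$ satisfies, on $\mathcal X$,
$$
\max\Big\{\mu|\Delta x|,\ \frac{|\Delta h|}{\sqrt2\,\nu}\Big\}\le|\Delta G|\le\min\{|\Delta x|,\ |\Delta h|\}. \tag{4}
$$

*Proof:* See Appendix A for both statements.

The two sides of (4) compete. The right side keeps two points close if they are close at either the input or the output. By the triangle inequality, this extends to chains that alternate between the two kinds of closeness. The left side separates two points if they are far apart at either end. The hidden representation may therefore have to fit a $2d$-dimensional family of input-output pairs into a small ball of $\mathbb R^N$.

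The next construction inserts such chains into a homeomorphism. Fix $K>1$ and finitely many closed balls of radius $r$ with disjoint interiors. Let $R$ be the identity outside the balls. Inside each ball, let $R$ move points along rays from the centre, sending radius $rs$ to radius $r\varphi(s)$. Here $\varphi$ is the piecewise linear function through
$$
(0,0),\qquad\Big(\frac1{K+1},\frac K{K+1}\Big),\qquad(1,1).
$$
Its two slopes are $K$ and $1/K$.

**Lemma 2.** Let $h_0$ be a $K'$-bi-Lipschitz homeomorphism of $\mathbb R^d$ that is $\Lambda$-bi-Lipschitz on each ball. Then $h=h_0\circ R$ is $\max\{K',\Lambda K\}$-bi-Lipschitz. Any $G$ satisfying the upper bound in (4) maps each ball to a set of diameter at most $4\Lambda r/K$.

*Proof:* See Appendix B.

If $h_0$ is the identity on one of the balls, then any bounds for $h$ satisfy $\mu\le1/K$ and $\nu\ge K$.

The last lemma says that a homeomorphism of small distortion cannot wrinkle a segment quickly. It is in the spirit of John's rigidity estimates [19], and it does not depend on the dimension. For a segment $I=[x,x']$, define its *excess* under $F$ by $e(I)=|\Delta F|^2/|\Delta x|^2-1$.

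**Lemma 3.** Let $F$ be a homeomorphism of $\mathbb R^N$ satisfying (2) with $\theta>1$. If $I'$ and $I''$ are the two halves of a segment $I$, then
$$
\tfrac12\big(e(I')+e(I'')\big)\le\theta^2e(I).
$$

*Proof:* See Appendix C.

## IV. The Certified Distortion of an Invertible Network

We start with the upper bound and then show that its width cannot be reduced.

### A. Width $2d$ Suffices

**Theorem 1.** Let $h:\mathcal X\to\mathbb R^d$ have distortion $D$, and let $N\ge2d$. Then
$$
\tau_N(h)\le\big(\sqrt D+\sqrt{D+1}\big)^2<4D+2,
$$
and the networks can be chosen to equal $h$ on $\mathcal X$.

*Proof:* See Appendix D.

**Remark 1.** The only nonlinear parts of the construction are two 1-Lipschitz maps of $\mathbb R^d$. ReLU networks whose weight matrices have spectral norm at most one approximate all such maps uniformly on compact sets [7], [8]. On a compact $\mathcal X$, the same certificate is therefore achieved to any accuracy by finite networks, and it can be read from their weights.

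### B. Every Smaller Width Loses a Power

The simplest obstruction is a map that exchanges the coarse and fine digits of a grid.

**Theorem 2.** Let $1\le d\le N<2d$. For every sufficiently large $D$ there is a map $h$ on a finite subset of $\mathbb R^d$ with $D(h)\le D$ and
$$
\tau_N(h)\ge c\,D^{2-N/(2d)}.
$$

*Proof:* See Appendix E.

A map on a finite set might be hard merely because it has no good extension to the whole space. The next two theorems rule out this explanation.

**Theorem 3.** Let $d\ge2$. For every sufficiently large $D$ there is a homeomorphism $h$ of $\mathbb R^d$ with $D(h)\le D$ and
$$
\tau_d(h)\ge c\,D^{1+\lfloor d/2\rfloor/d}.
$$

*Proof:* See Appendix F.

**Theorem 4.** Let $d\ge3$. For every sufficiently large $D$ there is a homeomorphism $h$ of $\mathbb R^d$ with $D(h)\le D$ such that, for all $d\le N<2d$,
$$
\tau_N(h)\ge c\,D^{1+(2d-N)/(12N)}.
$$

*Proof:* See Appendix G.

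**Remark 2.** The targets in Theorems 3 and 4 are themselves unpadded networks. The map $R$ is a single layer, and each of the other factors becomes strongly monotone after conjugation by a suitable diagonal matrix. Hence there is no topological obstruction, and the loss comes only from multiplying the bounds of the layers.

### C. No Width Is Exact

**Theorem 5.** There is an absolute constant $c_0>0$ with the following property. For every $d\ge2$ and every sufficiently large $D$, there is a homeomorphism $h$ of $\mathbb R^d$ with $D(h)\le D$ and
$$
\tau_N(h)\ge(1+c_0)D\qquad\text{for all }N\ge d.
$$

*Proof:* See Appendix H.

Together, Theorems 1, 2, 4 and 5 answer the question of Section II.

**Corollary 2.** Let $d\ge3$. The supremum of $\tau_N(h)/D(h)$ over bi-Lipschitz homeomorphisms of $\mathbb R^d$ is greater than one for every $N$, and it is finite if and only if $N\ge2d$. For maps on finite sets, the same threshold holds for every $d\ge1$.

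## V. Discussion

We now consider how the results depend on the layers and on the data.

### A. Beyond Monotone Layers

Some restriction on the layers is necessary, since otherwise the target could itself be a layer. However, monotonicity is not essential for Theorems 2–4.

Suppose that we also admit arbitrary bi-Lipschitz layers with $\nu_l/\mu_l\le B$, such as coupling layers with bounded Lipschitz constants. If the cut in Lemma 1 falls inside such a layer, we cut just before it. Then (2) still holds, and (3) holds with $\theta/B$ in place of $\gamma(\theta)$. This gives (4) with $\max\{\sqrt2,B\}$ in place of $\sqrt2$. The three theorems remain valid, with constants that also depend on $B$.

### B. Small Data Sets

The set in Theorem 2 has exponentially many points in $d$. This cannot be avoided, because smaller sets leave enough unused room in $\mathbb R^d$.

**Theorem 6.** There is an absolute constant $C_0$ such that $\tau_d(h)\le C_0D(h)$ whenever $\mathcal X$ has at most $e^{d/14}$ points.

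*Proof:* See Appendix I.

### C. Limitations

We determine the threshold, but not the optimal exponent below it. A general upper bound for $N=d$ is tied to the factorization problem for bi-Lipschitz maps; see [20]. For $d=2$ and $N=3$, our polynomial lower bound covers finite sets only. Above the threshold, the best asymptotic constant for $d\ge2$ lies between $1+c_0$ and $4$, and our value of $c_0$ is very small.

## VI. Conclusion

Layerwise certification restricts bi-Lipschitz networks in a way that it does not restrict Lipschitz networks. A network with a nearly tight certificate must contain a hidden state that resolves its input and its output at the same time. In the worst case this takes $2d$ coordinates, and neither depth nor more expressive monotone layers can replace them. With $2d$ coordinates, the loss is at most a factor of about four.

## Appendix

### A. Proof of Lemma 1 and Corollary 1

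For $\theta=1$, take $F$ to be the identity. Otherwise let $\phi=\phi_l$ be the first layer at which the running product of the ratios $\nu_i/\mu_i$ reaches $\theta$. Its ratio exceeds one, so it satisfies (1). Let $P$ be the composition of the earlier layers, with bounds $(\mu',\nu')$, and put $r=\nu'/\mu'\in[1,\theta)$.

For $s\in[0,1]$ define
$$
\psi=(1-s)\,\mathrm{Id}+s\phi,\qquad a=1-s+s\mu_l,\qquad b=1-s+s\nu_l.
$$
The ratio $b/a$ varies continuously from $1$ to $\nu_l/\mu_l$, so we can choose $s$ with $b/a=\theta/r$. By (1) and $|\Delta z|\le|\Delta\phi|/\mu_l$,
$$
a|\Delta z|\le|\Delta\psi|\le b|\Delta z|,\qquad|\Delta\psi|\le\frac a{\mu_l}|\Delta\phi|.
$$
Expanding the square, and using $|\Delta z|\ge|\Delta\phi|/\nu_l$ and $\nu_l^2-\mu_l^2\ge(\nu_l-\mu_l)^2$, gives
$$
|\Delta\psi|^2\ge(a^2-s^2\mu_l^2)|\Delta z|^2+s^2|\Delta\phi|^2\ge\frac{a^2+(b-a)^2}{\nu_l^2}|\Delta\phi|^2.
$$

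Set $F=(\psi\circ P)/(a\mu')$, which satisfies (2). The bounds of the later layers give
$$
\frac{\nu'\nu_l}{\nu}|\Delta f|\le|\Delta(\phi\circ P)|\le\frac{\mu'\mu_l}{\mu}|\Delta f|.
$$
Hence $|\Delta F|\le|\Delta f|/\mu$, and
$$
|\Delta F|\ge\frac r\nu\sqrt{1+(\theta/r-1)^2}\;|\Delta f|\ge\frac{\gamma(\theta)}\nu|\Delta f|.
$$
This proves the lemma.

For the corollary, take networks $f_j\to h$ with bounds $(\mu^{(j)},\nu^{(j)})$ and certificates at most $\tau$. Evaluating them at two distinct points of $\mathcal X$ shows that these bounds stay away from $0$ and $\infty$. Along a subsequence they converge to a pair $(\mu,\nu)$. Then $\nu/\mu\le\tau$, and $h$ is $(\mu,\nu)$-bi-Lipschitz.

Apply the lemma to $f_j$ with $\min\{\theta,\nu^{(j)}/\mu^{(j)}\}$, and translate the resulting maps so that they fix the origin. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit $F$ satisfies the stated inequalities, and it is a homeomorphism by Fact 2.

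If $\mu\le1\le\nu$, then $\theta=1/\mu$ is admissible. The map $G=\mu F$ satisfies (4), because $\gamma(\theta)\ge\theta/\sqrt2$. ∎

### B. Proof of Lemma 2

The map $R$ is a homeomorphism that preserves each ball. Inside a ball its Jacobian is symmetric, with eigenvalues $\varphi'(s)\in\{K,1/K\}$ and $\varphi(s)/s\in[1,K]$. Thus $J_h$ and its inverse have norm at most $\max\{K',\Lambda K\}$ almost everywhere. The first claim follows from Fact 3, applied to $h$ and $h^{-1}$.

Let $x$ lie in a ball with centre $o$. If $|x-o|\le r/(K+1)$, then $|G(x)-G(o)|\le r/K$. Otherwise let $x'$ be the point of $[o,x]$ at distance $r/(K+1)$ from $o$. Then $|R(x)-R(x')|\le r/(K+1)$, so
$$
|G(x)-G(o)|\le|h(x)-h(x')|+|x'-o|\le2\Lambda r/K.
$$
The diameter bound follows. ∎

### C. Proof of Lemma 3

Translate the domain and the range, and rescale both by the same factor. We may then assume that $I=[-x,x]$, $|x|=1$ and $F(0)=0$. Put $u=(F(x)+F(-x))/2$. The parallelogram law gives
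$$
\tfrac12\big(e(I')+e(I'')\big)=e(I)+|u|^2. \tag{5}
$$

Take any $p\in\mathbb R^N$ and let $z=F^{-1}(p)$. By (2),
$$
1+|z|^2=\tfrac12\big(|z-x|^2+|z+x|^2\big)\le\tfrac12\big(|p-F(x)|^2+|p-F(-x)|^2\big)=|p-u|^2+1+e(I).
$$
Also $|z|\ge|p|/\theta$, and so $e(I)\ge|p|^2/\theta^2-|p-u|^2$. The choice $p=\theta^2u/(\theta^2-1)$ yields $|u|^2\le(\theta^2-1)e(I)$. Substituting in (5) proves the lemma. ∎

### D. Proof of Theorem 1

Multiplication by a positive scalar is a layer with certificate one. We may therefore assume that $h$ is $K$-bi-Lipschitz with $K=\sqrt D$. Let $\sinh T=K$. We write $(x,y)\in\mathbb R^d\times\mathbb R^d$ for the first $2d$ coordinates and leave the others unchanged.

Fix a 1-Lipschitz map $g:\mathbb R^d\to\mathbb R^d$. For $\delta=T/L$ and $t=0,\delta,\dots,T-\delta$, define
$$
\phi_t(x,y)=\Big(x,\ \frac{\cosh(t+\delta)\,y+\sinh\delta\;g(x)}{\cosh t}\Big).
$$
This map sends $(x,\sinh t\;g(x))$ to $(x,\sinh(t+\delta)\,g(x))$. Hence the composition $\Phi_g$ of the $L$ maps satisfies $\Phi_g(x,0)=(x,Kg(x))$.

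Put $a=\tanh t$, $b=1/\cosh t$ and $v(x,y)=(0,\,ay+bg(x))$. Since $a^2+b^2=1$, the map $v$ is 1-Lipschitz. The maps $\phi_t$ and $\phi_t^{-1}$ differ from $\mathrm{Id}+\delta v$ and $\mathrm{Id}-\delta v$, respectively, by maps with Lipschitz constant $O(\delta^2)$.

The quantity $\langle\Delta v,\Delta z\rangle$ lies between the two values $a|\Delta y|^2\pm b|\Delta x||\Delta y|$. As quadratic forms in $(|\Delta x|,|\Delta y|)$, both have eigenvalues $(a\pm1)/2$. Therefore
$$
\frac{a-1}2|\Delta z|^2\le\langle\Delta v,\Delta z\rangle\le\frac{a+1}2|\Delta z|^2.
$$
For small $\delta$, it follows that $\phi_t$ and $\phi_t^{-1}$ are layers with certificate $1+\delta+O(\delta^2)$. Thus $\Phi_g$ and $\Phi_g^{-1}$ are networks whose certificates tend to $e^T=K+\sqrt{K^2+1}$ as $L\to\infty$.

By Fact 1, there are 1-Lipschitz maps $g$ and $\tilde g$ on $\mathbb R^d$ that extend $h/K$ and $h^{-1}/K$. Let $S(x,y)=(y,x)$. For $x\in\mathcal X$,
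$$
S\Phi_g(x,0)=(h(x),x)=\Phi_{\tilde g}(h(x),0).
$$
So the network $\Phi_{\tilde g}^{-1}\circ S\circ\Phi_g$ equals $h$ on $\mathcal X$, and its certificate tends to $e^{2T}$. ∎

### E. Proof of Theorem 2

Let $n=\lfloor\sqrt D/2\rfloor\ge2$. For $a,b\in\{0,\dots,n-1\}^d$ define
$$
x_{ab}=2na+b,\qquad h(x_{ab})=a+2nb.
$$
Consider a coordinate $i$. If $\Delta a_i=0$, then $|\Delta h_i|=2n|\Delta x_i|$. Otherwise $|\Delta x_i|\ge n|\Delta a_i|\ge n$ and $|\Delta h_i|\le2n^2$. So $h$ has Lipschitz constant exactly $2n$. By symmetry so does $h^{-1}$, and $D(h)=4n^2\le D$.

Let $\tau>\tau_N(h)$ and apply Corollary 1. We have $\nu\ge2n$ and $\mu\le1/(2n)$, so (4) is available. Its upper bound gives
$$
|G(x_{ab})-G(x_{00})|\le|h(x_{ab})-h(x_{0b})|+|x_{0b}-x_{00}|=|a|+|b|\le2n\sqrt d.
$$

Put $p=\lceil1/(\mu n)\rceil\le2/(\mu n)$ and $q=\lceil\nu/n\rceil\le2\nu/n$. Keep only the points with $a\in p\mathbb Z^d$ and $b\in q\mathbb Z^d$. Their number is at least
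$$
\big(n^2/(pq)\big)^d\ge\big(n^4/(4\tau)\big)^d.
$$
Any two of them satisfy $|\Delta x|\ge np$ or $|\Delta h|\ge nq$. In both cases (4) gives $|\Delta G|\ge1/\sqrt2$. By Fact 4,
$$
\big(n^4/(4\tau)\big)^d\le\big(7n\sqrt d\big)^N.
$$
Hence $\tau\ge c\,n^{4-N/d}$, as claimed. ∎

### F. Proof of Theorem 3

*The target.* Let $k=\lfloor d/2\rfloor$ and $K=\lfloor\sqrt D/2\rfloor\ge4$. Put $Q=[0,1]^d$ and $Q'=[1/3,2/3]^d$. Fix a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals one on $Q'$ and vanishes outside $[1/4,3/4]^d$. For $\omega>0$ define
$$
W(x)=\sum_{i=1}^k\mathrm{dist}(x_i,\omega\mathbb Z)\,e_{k+i},\qquad h_0(x)=x+K\chi(x)W(x).
$$

For a constant $s\in[0,1]$, the map $\mathrm{Id}+sKW$ has inverse $\mathrm{Id}-sKW$, so it is $(K+1)$-bi-Lipschitz. Moreover,
$$
\Delta h_0=\big(\Delta x+K\chi(x)\Delta W\big)+KW(x')\Delta\chi,\qquad|W|\le\omega\sqrt d.
$$
Thus $h_0$ is $2K$-bi-Lipschitz for small $\omega$, and it is a homeomorphism by Fact 2.

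Place balls of radius $1/(2K)$ at the points of $K^{-1}\mathbb Z^d\cap\partial Q$. The map $h_0$ is the identity on them. By Lemma 2, $h=h_0\circ R$ is $2K$-bi-Lipschitz, so $D(h)\le D$. Let $\tau>\tau_d(h)$, and take $\mu$, $\nu$ and $G$ from Corollary 1.

*The hidden volume is small.* By Lemma 2, the image of each ball under $G$ has diameter at most $2/K^2$. Since $d\ge2$, any two balls are joined by a chain of at most $CK$ touching balls. Every point of $\partial Q$ is within $\sqrt d/K$ of a centre, and $G$ is 1-Lipschitz. Hence $G(\partial Q)$ has diameter at most $C/K$.

As $G$ is an open map, $|G(x)-G(0)|$ attains its maximum over $Q$ on $\partial Q$. Therefore
$$
\mathrm{vol}\,G(Q)\le CK^{-d}. \tag{6}
$$

*The hidden volume is large.* Almost everywhere in $Q'$, we have $J_h=\mathrm{Id}+K\sum_{i\le k}\pm e_{k+i}e_i^T$, and (4) gives
$$
|J_Gv|\ge\max\big\{\mu|v|,\ |J_hv|/(\sqrt2\,\nu)\big\}\qquad\text{for all }v.
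$$
On the span of $e_1,\dots,e_k$ we have $|J_hv|\ge K|v|$. By the min-max principle, the $k$ largest singular values of $J_G$ are at least $K/(\sqrt2\nu)$. The $k$ smallest are at least $\mu$.

If $d$ is odd, then $|J_hv|\ge|v|$ on the span of $e_1,\dots,e_k,e_d$. The middle singular value is then at least $\max\{\mu,1/(\sqrt2\nu)\}\ge(\sqrt2\tau)^{-1/2}$. For either parity,
$$
|\det J_G|\ge K^k(\sqrt2\,\tau)^{-d/2}\qquad\text{almost everywhere in }Q'.
$$
Since $G$ is injective, the area formula and (6) give $K^k\tau^{-d/2}\le CK^{-d}$. That is, $\tau\ge cK^{2+2k/d}$. ∎

### G. Proof of Theorem 4

*Digit functions.* Let $n\ge2$ be an integer, and put $M=n^3$ and $K=M^2$. Write $x=(u,w,t)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$, where $p=\lfloor(d-1)/2\rfloor$ and $q=\lceil(d-1)/2\rceil$. Since $d\ge3$, we have $q\le2p$ and $p+1\le2q$.

The two *low digits* of an integer $j$ are the base-$n$ digits of $j\bmod n^2$. Extend each of them to $\mathbb R$ by making it constant on every interval $[j-1/4,j+1/4]$ and affine in between. The extensions are $n^2$-periodic and $2n$-Lipschitz. Applying them to coordinates gives $2p$ digit functions of $u$ and $2q$ digit functions of $w$.

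Select $q$ of the former and $p+1$ of the latter, which is $d$ in total. Multiply them by $n^2$, and use them as the components of maps
$$
A:\mathbb R^p\to\mathbb R^q,\qquad(B,H):\mathbb R^q\to\mathbb R^p\times\mathbb R.
$$
Every component takes values in $[0,M]$ and is $2M$-Lipschitz.

*The target.* Let $\rho_i(t)=\min\{1,\max\{0,t/M-i\}\}$. Define $h_0=T_2\circ T_1$, where
$$
T_1(u,w,t)=\big(u,\ w+\rho_0(t)A(u),\ t\big),
$$
$$
T_2(u,w,t)=\big(u+\rho_1(t)B(w),\ w,\ t+\rho_1(t)H(w)\big).
$$
Both maps are $CM$-Lipschitz, and so is $T_1^{-1}$, which is obtained by changing a sign. If $T_2(u,w,t)=(u',w,t')$, then the monotonicity of $\rho_1$ gives
$$
|\Delta t|\le|\Delta t'|+2M|\Delta w|,\qquad|\Delta u|\le|\Delta u'|+C|\Delta t|+CM|\Delta w|.
$$
So $T_2$ is $CM$-bi-Lipschitz, and $h_0$ is a $CK$-bi-Lipschitz homeomorphism. It is the identity for $t\le0$.

For an integer point $(u_0,w_0)$, consider the tube $\{x:\|(u,w)-(u_0,w_0)\|_\infty\le1/4\}$. On this tube,
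$$
h_0(x)=x+\big(\rho_1(t)B(w_0),\ \rho_0(t)A(u_0),\ \rho_1(t)H(w_0)\big). \tag{7}
$$
Indeed, $T_2$ acts only when $t\ge M$. In that case $T_1$ has shifted $w$ by an element of $n^2\mathbb Z^q$, which leaves its digit functions unchanged.

By (7), any two points of a tube satisfy $\Delta h_0=\Delta x+v\Delta t$ for some $v\in[0,1]^d$. In particular $|\Delta t|\le|\Delta h_0|$, and $h_0$ is $(1+\sqrt d)$-bi-Lipschitz on each tube.

Place balls of radius $1/4$ at the points of
$$
\big(\tfrac12\mathbb Z^{d-1}\cap[0,M]^{d-1}\big)\times\{-\tfrac12\}\qquad\text{and}\qquad\big(\mathbb Z^{d-1}\cap[0,M]^{d-1}\big)\times\big(\tfrac12\mathbb Z\cap[0,3M]\big).
$$
The first family forms a floor on which $h_0$ is the identity. The second forms columns that stand on the floor and lie inside the tubes. By Lemma 2, $h=h_0\circ R$ satisfies $D(h)\le CK^2=Cn^{12}$. We take the largest $n$ for which this bound is at most $D$.

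Let $\tau>\tau_N(h)$, and take $\mu$, $\nu$ and $G$ from Corollary 1. The floor gives $\nu\ge K$ and $\mu\le1/K$. Consequently
$$
\tau\ge K^2,\qquad\min\{\mu,1/\nu\}\ge K/\tau. \tag{8}
$$

*The centres stay close.* Any two balls are joined, through the floor, by a chain of at most $CM$ touching balls. By Lemma 2, $G$ maps all the centres into a ball of radius $CM/K$.

*Many centres are separated.* Mark a centre $(u,w,t)$ if

- $(u,w)\in\{0,\dots,M-1\}^{d-1}$,
- its unselected low digits vanish, and
- $t=2M+n^2j$ for an integer $0\le j<n$.

A marked point is specified by $d-1$ leading digits, $d$ selected low digits and the value of $j$. Hence there are $n^{2d}$ marked points.

The map $R$ fixes the centres. By (7), at a marked point $h(x)-x$ is $n^2$ times the vector of selected digits. If two marked points differ in a selected digit, then $|\Delta h-\Delta x|\ge n^2$. Otherwise $|\Delta x|\ge n^2$. In both cases $\max\{|\Delta x|,|\Delta h|\}\ge n^2/2$, so (4) and (8) give
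$$
|\Delta G|\ge\frac{n^2K}{3\tau}.
$$
By Fact 4 and $\tau\ge K^2$,
$$
n^{2d}\le\big(Cn\tau/K^2\big)^N.
$$
Thus $\tau\ge cK^2n^{(2d-N)/N}$. Since $K^2=n^{12}\ge cD$, the theorem follows. ∎

### H. Proof of Theorem 5

*The target.* We define $h$ on the first two coordinates $(x,y)$, and let it be the identity on the others. Let $\eta=2^{-j}$ and $n=2^{2j+1}$, where $j\ge4$ is an absolute constant chosen below.

Let $w(x)=\mathrm{dist}(x,\frac2n\mathbb Z)$ on $[0,1]$, and $w=0$ elsewhere. Then $0\le w\le\eta^2/2$. With $\rho(s)=\min\{1,\max\{0,s\}\}$, put
$$
a(y)=\rho(2-|y|/\eta),\qquad b(y)=\rho(1-|y|/\eta).
$$
For $K=\sqrt D/(1+2\eta)$, define
$$
h(x,y)=\Big(\frac xK+a(y)\rho(x),\ \ K\big(\eta y+b(y)w(x)\big)\Big).
$$

On the strip $|y|\le\eta$, the first component is an increasing function of $x$ alone. The second increases with $y$ from $-K\eta^2$ to $K\eta^2$. Outside the strip, the second component is $K\eta y$ and the first increases with $x$. All these slopes are bounded away from zero, so $h$ is a bi-Lipschitz homeomorphism.

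Inside and outside the rectangle $(0,1)\times(-\eta,\eta)$, its Jacobian is, respectively,
$$
\begin{pmatrix}1+1/K&0\\Kbw'&K(\eta+b'w)\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/K+a\rho'&a'\rho\\0&K\eta\end{pmatrix}.
$$
Here $\eta+b'w\in[\eta/2,3\eta/2]$ and $|a'|\le1/\eta$. For fixed $\eta$ and $K\to\infty$, both matrices have norm at most $(1+3\eta/2)K+O(1)$. Their inverses have norm at most $K+O(1)$. By Fact 3, $h$ is $(1+2\eta)K$-bi-Lipschitz for large $K$, and so $D(h)\le D$.

*Two nearby segments.* Suppose that $\tau_N(h)<(1+6\eta)K^2$ for some $N$, and take $(\mu,\nu)$ from Corollary 1.

The endpoints of $I_0=[0,1]\times\{2\eta\}$ satisfy $|\Delta h|=1/K$. Divide $I=[0,1]\times\{0\}$ into $n$ equal pieces. The endpoints of each piece satisfy $|\Delta h|\ge K|\Delta x|$. Hence $\mu\le1/K$ and $\nu\ge K$, and therefore
$$
\max\{\nu,1/\mu\}\le(1+6\eta)K.
$$

Take $F$ from Corollary 1 with $\theta=1.1$, so that $\gamma(\theta)^2=1.01$. By (3), the images under $F$ of the endpoints of $I_0$ are at distance at most $1+6\eta$. By (2), those of $I$ are at distance at most $1+6\eta+4\theta\eta\le1+11\eta$. Thus $e(I)\le30\eta$.

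On the other hand, (3) shows that each piece of $I$ has excess at least $1.01/(1+6\eta)^2-1$. Applying Lemma 3 across the $2j+1$ dyadic levels gives
$$
\frac{1.01}{(1+6\cdot2^{-j})^2}-1\ \le\ 30\,(1.1)^{4j+2}\,2^{-j}.
$$
As $j\to\infty$, the left side tends to $0.01$. The right side tends to zero, because $1.1^4<2$. We fix $j$ so that the inequality fails. For this $j$ and every $N$,
$$
\tau_N(h)\ge(1+6\eta)K^2\ge(1+\eta)D.
$$
The theorem holds with $c_0=\eta$. ∎

### I. Proof of Theorem 6

Since $\mathcal X$ has at least two points, $d\ge2$. Let $P$ be the orthogonal projection onto a uniformly random subspace $E$ of dimension $k=\lfloor d/2\rfloor\ge d/3$. For a unit vector $v$ and $0<\beta<1$, [21, Lemma 2.2] states that
$$
\Pr\big(|Pv|^2\le\beta k/d\big)\le\exp\big(\tfrac k2(1-\beta+\ln\beta)\big).
$$
With $\beta=3/16$, this gives $\Pr(|Pv|\le1/4)\le e^{-d/7}$. The sets $\mathcal X$ and $h(\mathcal X)$ together contain fewer than $e^{d/7}$ pairs. So some $P$ shrinks every distance in both sets by a factor of at most four.

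By Fact 1, there is a 4-Lipschitz map $\psi:E\to E^\perp$ with $\psi(Px)=x-Px$ on $\mathcal X$. The map $S(z)=z-\psi(Pz)$ equals $P$ on $\mathcal X$. Both $S$ and $S^{-1}$ are compositions of eight residual blocks $z\mp\psi(Pz)/8$, each with certificate $3$. Construct $S'$ in the same way for $h(\mathcal X)$.

The map $Px\mapsto Ph(x)$ acts within $E$ and has distortion at most $16D(h)$. Since $2k\le d$, Theorem 1 represents it by a network $f$ of width $d$ with certificate at most $64D(h)+2$. Then $(S')^{-1}\circ f\circ S$ equals $h$ on $\mathcal X$, and its certificate is at most $66\cdot3^{16}D(h)$. ∎
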